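# Truncated Kernel Stochastic Gradient Descent with Gaps in the Design: A Sharp Geometric Condition and a Saturation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Christmann and Shi proved that truncated kernel stochastic gradient descent (T-kernel SGD) on $\mathbb S^{d-1}$ converges at the rate $n^{-2r/(2r+1)}$, up to logarithms, for general losses and every regularity $r\ge 1/2$. They assume that the input density is bounded below on the whole sphere. We determine how far this assumption can be weakened. Their rates persist, with the same tuning, whenever every ball of radius $h$ centered in the support has mass at least of order $h^{d-1}$. This covers polar gaps and arbitrary Lipschitz domains. For $r>1/2$ and supports with finitely many components, the condition is also necessary, whatever truncation levels and averaging weights are used. One infinitely flat zero of the density already causes saturation at $r=1/2$. Finally, we show that their tuning lies exactly on a threshold. In the presence of an arbitrarily small polar gap, any increase of the truncation exponent causes saturation at $r=\frac12+\frac1{4m}$ for the Sobolev kernel of order $m$.

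## 1 Introduction

Measurements on a sphere seldom cover all of it. Satellites in inclined orbits miss the poles [16], ocean data stop at coastlines, and bounded Euclidean data mapped to a sphere occupy only part of it. We study online learning in this situation. Independent samples $(X_t,Y_t)$ arrive one at a time, and the aim is to minimize
$$\mathcal E(f)=\mathbb E\,\ell(f(X),Y)$$
over a ball $\mathcal W$ of a reproducing kernel Hilbert space. We call the law $\rho$ of $X$ the *design*.

T-kernel SGD cuts off the $t$-th stochastic gradient at a polynomial degree $L_t$ that grows with $t$. Bai, Christmann and Shi [4] showed that it does not saturate: its rate keeps improving with the regularity of the minimizer. Their proof uses a lower bound on the design density to make the risk strongly convex on polynomials of degree $L$, with a constant that decays only polynomially in $L$. If the design misses a cap, this constant is exponentially small. The usual convex analysis then gives only $n^{-1/2}$. We ask for which designs the fast rates remain true.

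### 1.1 Related Works and Discussion

Growing truncation levels were used for least squares in [19, 5]. For that loss, averaging with a constant step size gives fast rates without strong convexity [3]. For other losses a constant step size leaves a bias [7], so this remedy does not extend to the setting of [4].

Many results on kernel methods allow arbitrary designs, including [6, 13] and the recent last-iterate bounds in [11]. They measure regularity through the covariance or Hessian operator of the design. When the support has a boundary, such conditions impose boundary conditions on the target, which even infinitely smooth functions can violate. The resulting half-derivative barrier is classical for smoothing splines [14]; see [18] for recent saturation theorems in kernel approximation. We locate the growth rate of $L_t$ at which T-kernel SGD escapes this barrier. Restrictions of global bases [1] and multiscale residual corrections [17] have also been studied on domains, using batch linear solvers.

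Our geometric condition is essentially the strong density assumption of [2]. Its necessity has an analogue for Sobolev embeddings [9]. The proofs borrow the combination of Taylor expansion and the Remez inequality from the Logvinenko–Sereda literature [10], De Giorgi's iteration, and the last-iterate argument of [15].

### 1.2 Overview and Main Contributions

Theorem 1 extends the excess risk rates of [4] to every design that is *thick* on its support. The algorithm need not know the support. The proof multiplies the current error by a polynomial cutoff of low degree. This gives a correction of small norm, which enters the hypothesis space as soon as $L_t$ has grown slightly.

Theorem 2 is a converse that holds for all truncation schedules. Together, the two theorems characterize thickness. Theorem 3 shows that the restriction on the growth of $L_t$ in Theorem 1 is sharp.

Section 2 fixes notation and Section 3 states the results. The proofs are in the Appendix.

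## 2 Preliminaries and Algorithm

### 2.1 Loss Functions

We use the class of losses from [4].

**Assumption 1.** On $[-B,B]\times\mathcal Y$, the loss $\ell(u,y)$ is differentiable and $\mu$-strongly convex in $u$. The derivative $\partial_u\ell$ is $\mu'$-Lipschitz in $u$ and bounded in absolute value by $M$.

By *least squares* we mean $\ell(u,y)=\frac12(u-y)^2$ with $\mathcal Y=[-B,B]$. Labels are *noiseless* if $Y=f^*(X)$.

### 2.2 Spherical Radial Basis Functions

Let $d\ge2$, $D=d-1$ and $\mathbb S=\mathbb S^{d-1}$. Write $\omega$ for normalized surface measure and $\mathsf B(x,h)$ for a geodesic ball. Let $\{Y_{k,j}\}_j$ be an orthonormal basis of the spherical harmonics of degree $k$. The polynomials of degree at most $L$ form the space $\Pi_L$, with orthogonal projection $P_L$. The Sobolev space $H^\sigma$ has norm
$$\|f\|_\sigma^2=\sum_{k,j}(1+k)^{2\sigma}\langle f,Y_{k,j}\rangle^2 .$$
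We write $\|\cdot\|$ and $\|\cdot\|_\rho$ for the norms of $L^2(\omega)$ and $L^2(\rho)$.

Fix $s>1/2$, put $m=sD$, and let $a_k\asymp(1+k)^{-2m}$. Define
$$K_L(x,x')=\sum_{k\le L}a_k\sum_jY_{k,j}(x)Y_{k,j}(x'),\qquad K=K_\infty,\qquad \kappa^2=K(x,x).$$
The norm $\|\cdot\|_K$ of the associated Hilbert space is equivalent to $\|\cdot\|_m$. The regularity class of order $r$ in [4] is $H^\beta$, where $\beta=2rm$.

### 2.3 Truncated Kernel Stochastic Gradient Descent

Let $\mathcal W=\{f:\|f\|_K\le Q\}$, where $\kappa Q<B$, and let $P_{\mathcal W}$ be the radial projection onto $\mathcal W$. Given step sizes $\gamma_t>0$ and nondecreasing levels $L_t$, set $f_0=0$ and
$$f_t=P_{\mathcal W}\big(f_{t-1}-\gamma_t\,\partial_u\ell(f_{t-1}(X_t),Y_t)\,K_{L_t}(X_t,\cdot)\big).$$
For fixed $\alpha\in(0,1)$, the suffix average $\bar f_n$ is the mean of the $f_t$ with $(1-\alpha)n\le t<n$.

A *power tuning* has the form
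$$\gamma_t=\gamma_0t^{-\tau}\log^\iota(t+1),\qquad L_t=\min\{k:\dim\Pi_k\ge t^\theta\},$$
with $0<\tau<1$, $\theta>0$ and $\iota\in\mathbb R$. Thus $L_t\sim c_dt^{\theta/D}$. Two quantities govern the results:
$$T_t=\sum_{i\le t}\gamma_i,\qquad \Gamma_t=t\gamma_tL_t^{-2m}\asymp\gamma_0\,t^{1-\tau-2s\theta}\log^\iota t .$$
The *reference tuning* of [4] is
$$\tau=\frac{2r}{2r+1},\qquad\theta=\frac1{2s(2r+1)},\qquad\iota=1 .$$
It satisfies $2s\theta=1-\tau$ and $\Gamma_t\asymp\log t$.

## 3 Theoretical Results

**Assumption 2.** Some minimizer $f^*$ of $\mathcal E$ over $\mathcal W$ satisfies $\|f^*\|_K\le Q'$ and $\|f^*\|_\beta\le R$. Here $0<Q'<Q$, $R>0$ and $r\ge1/2$ are fixed.

**Assumption 3.** The design has a density with respect to $\omega$ that is bounded above by $B_\rho$.

Assumptions 1–3 are in force throughout. A bound is *uniform* if, for the given design, it holds over all conditional laws of $Y$ that satisfy Assumption 2. Put $\mathcal R(f)=\mathcal E(f)-\mathcal E(f^*)$. The gradient vanishes at the interior minimizer $f^*$, so
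$$\tfrac\mu2\|f-f^*\|_\rho^2\le\mathcal R(f)\le\tfrac{\mu'}2\|f-f^*\|_\rho^2\qquad(f\in\mathcal W).\tag{3.1}$$

**Definition 1.** A design with support $S$ is *thick* if there is $b_\rho>0$ such that
$$\rho(\mathsf B(x,h))\ge b_\rho\,\omega(\mathsf B(x,h))\qquad\text{for all }x\in S,\ h>0 .$$

### 3.1 Rates for Thick Designs

**Theorem 1.** Let $\rho$ be thick, and consider a power tuning. There is a constant $\Gamma_*\in(0,\infty)$, independent of $\gamma_0$, with the following property. If $\lim_t\Gamma_t>\Gamma_*$ and $\psi_n=\gamma_n+L_n^{-2\beta}$, then, uniformly,
$$\mathbb E\,\mathcal R(\bar f_n)=O(\psi_n),\qquad \mathbb E\,\mathcal R(f_n)=O(\psi_n\log n).$$
Moreover, for every Lipschitz domain $\Omega\subset S$,
$$\mathbb E\|f_n-f^*\|_{H^m(\Omega)}^2=O\big(L_n^{2m}(\Gamma_n+\log n)\psi_n\big).$$

For the reference tuning, with any $\gamma_0>0$, the three bounds are
$$n^{-\frac{2r}{2r+1}}\log n,\qquad n^{-\frac{2r}{2r+1}}\log^2n,\qquad n^{-\frac{2r-1}{2r+1}}\log^2n .$$
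These are the rates of Theorems 1(a) and 2 in [4], including the logarithms. Strong convergence is necessarily restricted to the observed region.

The theorem also applies to a bounded Lipschitz domain in $\mathbb R^D$ carrying a density bounded above and below. Inverse stereographic projection gives a thick design, and Sobolev functions on the domain extend to the sphere. No boundary condition is imposed on the target.

### 3.2 Lower Bounds and Necessity of Thickness

**Theorem 2.** Consider least squares with noiseless labels, and any step sizes with $\gamma_t\to0$ and $T_t\to\infty$. Let $\hat f_n$ be a convex combination of $f_0,\dots,f_n$. Its weights and the nondecreasing levels $L_t$ may depend on $n$ and on the data. Suppose that, for some $b>1$,
$$\mathbb E\,\mathcal R(\hat f_n)=O(T_n^{-b})$$
uniformly over the targets in Assumption 2. Then there is $c>0$ such that, for all $x\in S$ and $0<h\le1$:

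(a) $\rho(\mathsf B(x,h))\ge c\,h^{2\beta/(b-1)}$.

(b) If $S$ has finitely many connected components, then
$$\rho(\mathsf B(x,h))\ge c\,h^{D+2(\beta-mb)/(b-1)}.$$

At $b=2r$, part (b) is exactly thickness. Removing the logarithm from the step size therefore gives a characterization.

**Corollary 1.** Let $r>1/2$, and suppose that $S$ has finitely many components. Consider step sizes $\gamma_t=\gamma_0t^{-2r/(2r+1)}$. The following are equivalent.

(i) The design is thick.

(ii) For every loss in Assumption 1, some $\gamma_0$ and some truncation levels give $\mathbb E\,\mathcal R(\bar f_n)=O(n^{-2r/(2r+1)})$ uniformly.

(iii) The same holds for least squares with noiseless labels.

Thus a hole of any size with Lipschitz boundary is allowed, whereas an outward cusp or an isolated zero of a continuous density is not.

### 3.3 Sensitivity to Hyperparameter Perturbation

In the setting of full support, Section 3.3 of [4] suggests that the restrictions on the hyperparameters may come from the proof. With a gap, they are necessary.

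**Theorem 3.** Let $m>D/2$ be an integer and $a_k=(1+k(k+d-2))^{-m}$. Let $\rho$ be uniform on the complement of a cap of any radius in $(0,\pi)$. Consider least squares with noiseless labels and a power tuning, and let $\hat f_n$ be $f_n$ or $\bar f_n$.

(a) If $2s\theta>1-\tau$, or if there is no truncation, there is a fixed $f^*\in C^\infty(\mathbb S)$ satisfying Assumption 2 for which
$$2\,\mathbb E\,\mathcal R(\hat f_n)\ \ge\ \|\mathbb E\hat f_n-f^*\|_\rho^2\ \asymp\ T_n^{-1-\frac1{2m}} .$$

(b) Let $2s\theta=1-\tau$, $\iota=0$ and $\epsilon>0$. For every sufficiently small $\gamma_0$, there is such an $f^*$ with $\mathbb E\,\mathcal R(\hat f_n)\ge c\,T_n^{-1-\frac1{2m}-\epsilon}$ for all large $n$.

For example, take $\mathbb S^2$, $m=2$, $r=2$ and the reference step sizes. At $\theta=1/10$ the exponent is $4/5$. At every $\theta>1/10$ it is at most $1/4$. Part (b) shows that the constant $\Gamma_*$ in Theorem 1 cannot be replaced by zero.

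Larger step sizes cannot repair these failures for the last iterate. Say that a tuning *attains the exponent* $\varrho$ if $\mathbb E\,\mathcal R(f_n)=O(n^{-\varrho+\epsilon})$ uniformly, for every $\epsilon>0$.

**Corollary 2.** Consider least squares, with noisy labels allowed, and all power tunings.

(a) If the density is comparable to $\operatorname{dist}(x,x_0)^a$ with $a>0$, no exponent above $\frac{2\beta+a}{2\beta+2m+2a}$ is attained. This is below $\frac{2r}{2r+1}$ when $r>1/2$.

(b) If the density vanishes to infinite order at a point of $S$, the best attainable exponent is exactly $1/2$, for every $r\ge1/2$.

(c) For the kernel and design of Theorem 3, no tuning with $2s\theta>1-\tau$ attains an exponent above $\frac{2m+1}{4m+1}$. If $r>\frac12+\frac1{4m}$, the reference pair $(\tau,\theta)$ is the only pair for which $\frac{2r}{2r+1}$ can be attained.

## 4 Conclusion

The freedom of T-kernel SGD from saturation extends from full support to thick designs. For supports with finitely many components, the rate in Corollary 1 extends no further. The growth of the hypothesis space is essential in the presence of a gap, and the reference tuning uses the largest admissible growth exponent.

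Our lower bounds concern this algorithm, not all estimators. We have not determined whether the exponent in Corollary 2(a) is attained, or whether the condition on components can be removed from Corollary 1.

## References

[1] B. Adcock and D. Huybrechs. Approximating smooth, multivariate functions on irregular domains. *Forum Math. Sigma* 8, 2020.

[2] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[3] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

[4] J. Bai, A. Christmann and L. Shi. Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. arXiv:2510.04237.

[5] J. Bai and L. Shi. Truncated kernel stochastic gradient descent on spheres. arXiv:2410.01570.

[6] A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44, 2016.

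[7] A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.

[8] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[9] P. Hajłasz, P. Koskela and H. Tuominen. Sobolev embeddings, extensions and measure density condition. *J. Funct. Anal.* 254, 2008.

[10] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129, 2001.

[11] B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu. Optimal learning rate schedules under functional scaling laws: power decay and warmup-stable-decay. arXiv:2602.06797.

[12] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I*. Springer, 1972.

[13] U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.

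[14] J. Rice and M. Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* 11, 1983.

[15] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[16] F. Simons and F. Dahlen. Spherical Slepian functions and the polar gap in geodesy. *Geophys. J. Int.* 166, 2006.

[17] H. Wendland. Multiscale analysis in Sobolev spaces on bounded domains. *Numer. Math.* 116, 2010.

[18] T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.

[19] T. Zhang and N. Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Ann. Statist.* 50, 2022.

## A Appendix

### A.1 Preliminaries

The positive constants $c,C$ may change from line to line. Write $E_t=\mathbb E\,\mathcal R(f_t)$. Since the projection is radial, $f_t\in\mathcal W\cap\Pi_{L_t}$.

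Let $g\in\mathcal W\cap\Pi_{L_t}$ depend only on the first $t$ samples. Expand the squared distance to $g$, and use nonexpansiveness of $P_{\mathcal W}$, the reproducing property and convexity of the loss. For $n>t$, this gives
$$\mathbb E\|f_n-g\|_K^2+2\sum_{i=t}^{n-1}\gamma_{i+1}\big(E_i-\mathbb E\,\mathcal R(g)\big)\le\mathbb E\|f_t-g\|_K^2+M^2\kappa^2\sum_{i=t+1}^n\gamma_i^2.\tag{A.1}$$

For noiseless least squares there is a pathwise version. If $\gamma_t\kappa^2\le1$ and $g\in\mathcal W\cap\Pi_{L_t}$, then
$$\|f_t-g\|_K^2\le\|f_{t-1}-g\|_K^2+\gamma_t\,(g-f^*)(X_t)^2.\tag{A.2}$$
Indeed, with $e=(f_{t-1}-f^*)(X_t)$ and $w=(g-f^*)(X_t)$, the increase is at most $\gamma_t(-2e(e-w)+e^2)\le\gamma_tw^2$. Without projection, (A.2) holds for every $g\in\Pi_{L_t}$.

### A.2 Proof of Theorem 1

The main tool is the following lemma, proved in Section A.2.1.

**Lemma A.1.** Let $\rho$ be thick, let $q\ge1$ be an integer, and let $\eta,\epsilon\in(0,1)$. There is $C_*\ge1$ such that, for every large $L$, some polynomial $\chi$ of degree at most $\eta L$ satisfies $|1-\chi|\le\epsilon$ on $S$ and
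$$\|\chi p\|\le C_*\|p\|_\rho+\epsilon L^{-q}\|p\|_q\qquad(p\in\Pi_L).$$

Fix an integer $q$ with $2\theta(q-\beta)\ge D$, and put
$$U_t=(\mathbb E\|f_t\|_q^2)^{1/2},\qquad V_t=L_t^{2q}\Gamma_t\psi_t .$$
Fix $\delta\in(0,1/4)$ so that, for large $t$, each of the sequences $\gamma,L,\psi$ varies by at most a factor of two on $[t,(1+3\delta)t]$. Since $\lim\Gamma_t>0$, both summands of $V_t$ are regularly varying with positive index. Hence, for large $t$,
$$V_i\ge(1+c)V_t\qquad\text{if }(1+\delta)t\le i\le(1+3\delta)t.\tag{A.3}$$
In Steps 1–3, the constants $c,C$ do not depend on $\gamma_0$ or on the parameters $\epsilon,A$ introduced below.

**Step 1: a comparator close to the iterate.** Let $0<\epsilon<\delta$, $L=L_t$ and $t'=\lceil(1+\epsilon)t\rceil$. There is $\eta=\eta(\epsilon)\in(0,1)$ such that $L_{t'}\ge(1+\eta)L$ for large $t$. Take $\chi$ from Lemma A.1 and define
$$p=f_t-P_Lf^*,\qquad z=\|\chi p\|_K,\qquad \lambda=\frac z{z+Q-Q'},$$
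$$g=(1-\lambda)(f_t-\chi p)+\lambda P_Lf^* .$$
Then $g\in\Pi_{L_{t'}}$ and $\|g\|_K\le(1-\lambda)(Q+z)+\lambda Q'=Q$. Also $\|g-f_t\|_K\le z+2Q\lambda\le Cz$.

We have $\|f^*-P_Lf^*\|_\rho^2\le CL^{-2\beta}$. By (3.1) and Assumption 2,
$$\mathbb E\|p\|_\rho^2\le C(E_t+\psi_t),\qquad \mathbb E\|p\|_q^2\le2U_t^2+CL^{2q-2\beta}.$$
Since $g-P_Lf^*=(1-\lambda)(1-\chi)p$, it follows that
$$\mathbb E\,\mathcal R(g)\le C\epsilon^2E_t+C\psi_t.\tag{A.4}$$
The degree of $\chi p$ is at most $2L$, so $z\le CL^m\|\chi p\|$. Lemma A.1 now gives
$$\frac{\mathbb E\|g-f_t\|_K^2}{t\gamma_t}\le C\frac{C_*^2}{\Gamma_t}(E_t+\psi_t)+C\epsilon^2\frac{U_t^2}{V_t}\psi_t.\tag{A.5}$$

**Step 2: one epoch.** Let $t''=\lfloor(1+3\delta)t\rfloor$. Inequality (A.1), with comparator $f_t$, yields
$$\mathbb E\|f_i-f_t\|_K^2\le C(i-t)\gamma_t(E_t+\psi_t)\qquad(t\le i\le t'').\tag{A.6}$$
At $i=t'$, this bounds the distance traveled before $g$ enters the hypothesis space.

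Apply (A.1) between $t'$ and $t''$ with comparator $g$, and insert (A.4)–(A.6). This bounds the mean of $E_i$ over $t'\le i<t''$. At least half of these indices exceed $(1+\delta)t$. So there is a deterministic $t^+\in[(1+\delta)t,(1+3\delta)t]$ with
$$E_{t^+}\le C\Big(\epsilon+\frac{C_*^2}{\Gamma_t}\Big)(E_t+\psi_t)+C\epsilon^2\frac{U_t^2}{V_t}\psi_t+C\psi_t.\tag{A.7}$$

**Step 3: induction.** Start from a large $t_0$ and set $t_{j+1}=t_j^+$. Because $f_{t_0}\in\mathcal W\cap\Pi_{L_{t_0}}$, every sufficiently large $A\ge1$ satisfies $E_{t_0}\le A\psi_{t_0}$ and $U_{t_0}^2\le AV_{t_0}$.

Suppose that $E_{t_i}\le A\psi_{t_i}$ for $i\le j$. On $\Pi_L$ we have $\|\cdot\|_q\le CL^{q-m}\|\cdot\|_K$, so (A.6) gives
$$U_{t_{i+1}}\le U_{t_i}+C(AV_{t_i})^{1/2}.$$
Summing with (A.3), we obtain $U_{t_j}^2\le CAV_{t_j}$. Then (A.7) becomes
$$E_{t_{j+1}}\le\big[C(\epsilon+C_*^2/\Gamma_*)A+C\big]\psi_{t_{j+1}} .$$
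Choose $\epsilon$, and then $\Gamma_*$, so that $C(\epsilon+C_*^2/\Gamma_*)\le1/2$. Next choose $t_0$, and finally $A\ge2C$. The induction closes. Using (A.6) between consecutive $t_j$ also gives $U_n^2=O(V_n)$ for all $n$.

**Step 4: the outputs.** Let $t_j$ be the last epoch time not exceeding $\min(1-\alpha,\frac12)n$. Then $t_j\asymp n$, and (A.1) with comparator $f_{t_j}$ gives
$$\sum_{i=t_j}^nE_i\le Cn\psi_n .$$
Convexity proves the bound for $\bar f_n$.

For the last iterate we follow [15]. Put $y_i=\gamma_{i+1}E_i$, and let $\bar y_k$ be the mean of $y_{n-k},\dots,y_n$, where $k\le n/2$. The step sizes are eventually decreasing. Thus (A.1) with comparator $f_{n-k}$ gives $\bar y_k-y_{n-k}\le C\gamma_n^2$. Since $\bar y_{k-1}-\bar y_k=(\bar y_k-y_{n-k})/k$, summation yields
$$y_n\le C\gamma_n\psi_n+C\gamma_n^2\log n .$$
This proves the second bound.

Finally, Lebesgue differentiation shows that the density is at least $b_\rho$ almost everywhere on $S$. For $p=f_n-P_{L_n}f^*$, Sobolev interpolation on $\Omega$ therefore gives
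$$\|p\|_{H^m(\Omega)}\le C\big(L_n^m\|p\|_\rho+L_n^{m-q}\|p\|_q\big).$$
Insert the bounds on $E_n$ and $U_n$, and use $\|f^*-P_{L_n}f^*\|_m\le RL_n^{m-\beta}$. This proves the third bound. ∎

#### A.2.1 Technical Results

*Proof of Lemma A.1.* For $u\ge1$, let $S_u=\{x:\operatorname{dist}(x,S)\le u/L\}$. We first show that, for all integers $j\ge q$ and all $p\in\Pi_L$,
$$\|p\|_{L^2(S_u)}\le(Cu^{D+1})^j\Big(\|p\|_\rho+\frac{L^{-q}\|p\|_q}{(j-1)!}\Big),\tag{A.8}$$
where $C$ does not depend on $j,u,L$.

Let $Z$ be the set where the density is at least $b_\rho/2$. It occupies a fraction at least $b_\rho/(2B_\rho)$ of each ball centered in $S$. Put $h=\min(2u/L,\pi)$. For a unit tangent vector $v$ at $x$, write
$$x_t=x\cos t+v\sin t,\qquad I=\{t\in[0,h]:x_t\in Z\}.$$
If $x\in S_u$, then $\omega(Z\cap\mathsf B(x,h))\ge cL^{-D}$. In polar coordinates, this shows that the mean of $|I|/h$ over $v$ is at least $2\lambda$, where $\lambda=cu^{-D}$. Hence $|I|\ge\lambda h$ for a fraction at least $\lambda$ of the directions.

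Fix such a direction, and let $P$ be the Taylor polynomial of degree $j-1$ of $t\mapsto p(x_t)$ at zero. The Remez inequality states that
$$\sup_{[0,h]}|P|\le(4h/|I'|)^{j-1}\sup_{I'}|P|$$
for measurable $I'\subset[0,h]$ of positive measure. Apply it to the subset of $I$ on which $P^2$ is at most twice its mean over $I$. This subset has measure at least $|I|/2$. Taylor's formula then gives
$$p(x)^2\le\frac{2(8/\lambda)^{2j-1}}h\int_0^h\Big[(p1_Z)(x_t)^2+\frac{h^{2j}}{((j-1)!)^2}\big(\partial_t^jp(x_t)\big)^2\Big]dt .$$

Average over the chosen directions and integrate over $x\in S_u$. On the right, enlarge the integral to the whole unit tangent bundle, whose measure is invariant under the geodesic flow. The first term gives $\|p1_Z\|^2\le C\|p\|_\rho^2$.

The mean of $(\partial_t^jp(x_t))^2$ is a rotation-invariant quadratic form in $p$, so it is diagonal in the harmonic degree. A harmonic of degree $k$ restricts to a trigonometric polynomial of degree at most $k$ on each great circle. The form is therefore at most $\|p\|_j^2$. Since $\|p\|_j\le(2L)^{j-q}\|p\|_q$, we obtain (A.8).

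We now construct $\chi$. Put $N=(D+1)q+1$ and $k=\lfloor\eta L/(N+D)\rfloor$. Consider the Jackson kernel
$$\mathcal J(x,y)\propto\Big(\frac{\sin(kt/2)}{\sin(t/2)}\Big)^{2(N+D)},\qquad t=\operatorname{dist}(x,y),$$
normalized to have integral one. It is a nonnegative polynomial of degree at most $\eta L$ in $x$, bounded by $Ck^D(1+kt)^{-2(N+D)}$. Its mass outside $\mathsf B(x,u/L)$ is thus at most $Cu^{-N}$. From here on, $C$ may depend on $\eta$ and $q$.

Set $\chi(x)=\int_{S_{u_0}}\mathcal J(x,y)\,d\omega(y)$. For a large constant $u_0$, we have $0\le\chi\le1$ everywhere and $1-\chi\le\epsilon$ on $S$. For $u\ge2u_0$, we also have $\chi\le Cu^{-N}$ outside $S_u$. Hence
$$\|\chi p\|\le\|p\|_{L^2(S_u)}+C\sum_{i\ge0}(2^iu)^{-N}\|p\|_{L^2(S_{2^{i+1}u})}.$$
By (A.8) with $j=q$, the second term is at most $Cu^{-1}(\|p\|_\rho+L^{-q}\|p\|_q)$. Fix $u$ so that $C/u\le\epsilon/2$. For the first term, use (A.8) with $j$ so large that $(Cu^{D+1})^j/(j-1)!\le\epsilon/2$. ∎

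### A.3 Proof of Theorem 2

Apply (A.2) with $g=0$. For each of the finitely many steps with $\gamma_t\kappa^2>1$, use instead
$$\|f_t\|_K\le(1+\gamma_t\kappa^2)\|f_{t-1}\|_K+\gamma_t\kappa|f^*(X_t)|.$$
We obtain, pathwise,
$$\|\hat f_n\|_K^2\le C\sum_{t\le n}\gamma_tf^*(X_t)^2 .$$
Given a nonzero $f\in H^\beta$, run the algorithm on $f^*=cf/\|f\|_\beta$, and rescale $\mathbb E\hat f_n$. By Jensen's inequality and $T_{n+1}/T_n\to1$, for every $T>0$ there is a function $F$ with
$$\|F\|_m^2\le CT\|f\|_\rho^2,\qquad\|F-f\|_\rho^2\le CT^{-b}\|f\|_\beta^2.\tag{A.9}$$
For $T$ below any fixed constant, one can take $F=0$.

**Part (a).** Fix $x\in S$ and $h\le1$. Put $h_i=h(1+2^{-i})/2$ and $w_i=\rho(\mathsf B(x,h_i))$. Choose a smooth $0\le f\le1$ that equals one on $\mathsf B(x,h_{i+1})$, vanishes outside $\mathsf B(x,h_i)$, and has $\|f\|_\beta\le C(2^i/h)^\beta$.

Take $T=c/w_i$ in (A.9). Since $m>D/2$, we have $\|F\|_\infty\le1/2$ for small $c$. Consequently,
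$$w_{i+1}\le Ch^{-2\beta}4^{\beta i}w_i^b .$$
If $w_0^{b-1}\le c'h^{2\beta}$ with $c'$ sufficiently small, induction gives $w_i\le4^{-\beta i/(b-1)}w_0$. Then $\rho(\mathsf B(x,h/2))=0$, contradicting $x\in S$.

**Part (b).** The support has finitely many components and $\rho$ has no atoms, so no component is a point. Hence, for all sufficiently small $h$ and all $x\in S$, every distance from $x$ in $[0,h]$ is attained in $S$.

Let $\mathcal P$ be the polynomials of degree less than $m$ in normal coordinates at $x$, and put $N=\dim\mathcal P+1$. Choose $x_1,\dots,x_N\in S$ with $\operatorname{dist}(x,x_i)=ih/(2N)$. Let $\mathsf B_i=\mathsf B(x_i,h/(8N))$, and define the probability measure
$$\pi_h=\frac1N\sum_i\frac{\rho|_{\mathsf B_i}}{\rho(\mathsf B_i)} .$$
Take smooth bumps $0\le\phi_i\le1$ with disjoint supports in $\mathsf B(x,h)$, such that $\phi_i=1$ on $\mathsf B_i$ and $\|\phi_i\|_\beta^2\le Ch^{D-2\beta}$. By counting dimensions, some $f=\sum c_i\phi_i$ with $\sum c_i^2=N$ is orthogonal to $\mathcal P$ in $L^2(\pi_h)$. It has norm one in that space, and
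$$\|f\|_\rho^2\le N\rho(\mathsf B(x,h)),\qquad\|f\|_\beta^2\le Ch^{D-2\beta}.$$

Apply (A.9) with $T=ch^{D-2m}/\rho(\mathsf B(x,h))$. The Bramble–Hilbert lemma, including its fractional version [8], and Sobolev embedding give $P\in\mathcal P$ with
$$\sup_{\mathsf B(x,h)}|F-P|\le Ch^{m-D/2}\|F\|_m\le\tfrac12,$$
provided $c$ is small. Since $\|f-P\|_{L^2(\pi_h)}\ge1$, it follows that $\|F-f\|_\rho^2\ge\frac14\min_i\rho(\mathsf B_i)$.

Set $a=2(\beta-mb)/(b-1)$ and $\vartheta(h)=h^{-D-a}\inf_{x\in S}\rho(\mathsf B(x,h))$. Combining the last bound with (A.9), the powers of $h$ cancel and we obtain
$$\vartheta\big(h/(8N)\big)\le C\vartheta(h)^b .$$
If $\vartheta(h)\le\frac12C^{-1/(b-1)}$ for one small $h$, then $\vartheta((8N)^{-i}h)=O(2^{-b^i})$. This contradicts the polynomial lower bound in (a). Thus $\vartheta$ is bounded below for small $h$, and monotonicity of the mass handles the remaining radii. ∎

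### A.4 Proof of Theorem 3

Let $G$ be the closed cap and $\Omega=\mathbb S\setminus G$. Let $\varphi$ be the distance from the center of $G$, so that $\partial G=\{\varphi=\varphi_0\}$. We work with zonal functions, that is, functions of $\varphi$. On the zonal subspace of $L^2(\rho)$, define
$$A_Lv=\int K_L(x,\cdot)v(x)\,d\rho(x),\qquad A=A_\infty .$$
The kernel $K$ is the Green function of $(1-\Delta)^m$. Therefore
$$0\preceq A_L\preceq A,\qquad\|A-A_L\|\le CL^{-2m},\qquad\|A_Lv\|_{H^{2m}(\Omega)}\le C\|v\|_\rho.\tag{A.10}$$

First ignore the projection. The mean error $e_t=(\mathbb Ef_t-f^*)|_\Omega$ then satisfies
$$e_t=(I-\gamma_tA_{L_t})e_{t-1}.$$
Put $\sigma=m+\frac34$, $\nu=\sigma/(2m)<1$ and $h_t=T_t^{-1/(2m)}$. For small $h$, define
$$N_h(v)=h^{-m-1/2}\big(\|v\|_\rho+h^\sigma\|v\|_{H^\sigma(\Omega)}\big).$$
The following lemma is proved in Section A.4.1.

**Lemma A.2.** There is a linear functional $\Lambda$ on the zonal subspace of $H^\sigma(\Omega)$ with these properties.

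(i) For small $h$, $|\Lambda(v)|\le CN_h(v)$. There is a zonal $v_h\in C^\infty(\mathbb S)$ with $\Lambda(v_h)=1$ and $N_h(v_h)\le C$.

(ii) Let $t$ be large, $T_{t'}\ge2T_t$ and $\mathsf U=\prod_{t<i\le t'}(I-\gamma_iA)$. Then $\Lambda(\mathsf Uv)=\Lambda(v)$ and
$$N_{h_{t'}}(\mathsf Uv)\le C_1|\Lambda(v)|+C_1(h_{t'}/h_t)^{1/4}N_{h_t}(v),$$
where $C_1$ depends only on $m$, $d$ and the cap.

Thus $\Lambda$ is conserved when there is no truncation. We show that it is nearly conserved when $\Gamma_t$ is small.

**Step 1: the effect of truncation.** Fix $J\ge2$ with $C_1J^{-1/4}\le1/8$. Call $(t,t')$ a *link* if $J\le h_t/h_{t'}\le J^3$. For a link with $t$ large, $t'\le Ct$ and all intervening factors are contractions. Let $\tilde{\mathsf U}$ be the product with $A_{L_i}$ in place of $A$. Telescoping gives
$$\|\tilde{\mathsf U}-\mathsf U\|\le C\sum_{t<i\le t'}\gamma_iL_i^{-2m}\le C\Gamma_t .$$
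By (A.10), both $I-\mathsf U$ and $I-\tilde{\mathsf U}$ map $L^2(\rho)$ into $H^{2m}(\Omega)$ with norm at most $CT_{t'}$. For $\Gamma_t\le1$, interpolation therefore yields
$$N_{h_{t'}}\big((\tilde{\mathsf U}-\mathsf U)v\big)\le\xi_tN_{h_t}(v),\qquad\xi_t=C\Gamma_t^{1-\nu}.\tag{A.11}$$
This constant does not depend on $\gamma_0$. Without truncation, $\xi_t=0$.

**Step 2: the target.** There is $C_0$ such that $\|e_t\|_\rho\le C_0\|e_0\|_\rho$ for all $t$ and $e_0$. For small $\gamma_0$, we may take $C_0=1$.

Given a large $t_0$, choose $e_0=-f^*=v_{c_0h_{t_0}}$, with $0<c_0<1$. Interpolating the $L^2$ and $H^{2m}$ bounds for $e_{t_0}-e_0$ gives
$$N_{h_{t_0}}(e_{t_0}-e_0)\le CC_0c_0^{m+1/2}.$$
Also $N_{h_{t_0}}(e_0)\le Cc_0^{-1/4}$. Fix $c_0$ small. Then $\frac12\le\Lambda(e_{t_0})\le\frac32$, and the condition
$$0<N_{h_t}(e_t)\le C_2\Lambda(e_t)\tag{A.12}$$
holds at $t=t_0$ for a constant $C_2\ge8C_1$ independent of $t_0$.

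**Step 3: propagation.** Suppose that (A.12) holds at the start of a link. Lemma A.2 and (A.11) give
$$\Big|\frac{\Lambda(e_{t'})}{\Lambda(e_t)}-1\Big|\le CC_2\xi_t,\qquad N_{h_{t'}}(e_{t'})\le\big(C_1+\tfrac18C_2+C_2\xi_t\big)\Lambda(e_t).$$
Hence (A.12) holds at $t'$ if $\xi_t$ is sufficiently small. In case (a), this is ensured by taking $t_0$ large. In case (b), first take $\gamma_0$ small.

Since $h_t/h_{t+1}\to1$, every large $n$ is joined to $t_0$ by a chain of at most $\log T_n$ links. In case (a), the $\xi_t$ decrease geometrically along the chain, so $\Lambda(e_n)\asymp1$. In case (b), taking $\gamma_0$ sufficiently small gives $\Lambda(e_n)\ge cT_n^{-\epsilon/2}$.

**Step 4: the risk.** Let $v$ be $e_n$ or the suffix average of the $e_t$. The numbers $h_t$ are comparable over the suffix, so (A.12) gives $N_{h_n}(v)\le C\Lambda(v)$. For $0<\lambda<1$, Lemma A.2(i) also gives
$$\Lambda(v)\le CN_{\lambda h_n}(v)\le C(\lambda h_n)^{-m-1/2}\|v\|_\rho+C\lambda^{1/4}N_{h_n}(v).$$
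A small fixed $\lambda$ allows the last term to be absorbed on the left. Thus
$$\|v\|_\rho^2\asymp h_n^{2m+1}\Lambda(v)^2=T_n^{-1-\frac1{2m}}\Lambda(v)^2 .$$
This proves both claims for the unprojected iteration.

Finally, apply (A.2) to that iteration with $g=P_{L_t}f^*$. By orthogonality, for large $t$,
$$\|f_t-f^*\|_K^2\le\|f_{t-1}-f^*\|_K^2+\gamma_t\|f^*-P_{L_t}f^*\|_\infty^2 .$$
The last term is summable because $f^*$ is smooth. The finitely many earlier steps are bounded, so $\sup_t\|f_t\|_K$ has a deterministic bound. The unprojected iterates are linear in $f^*$. Multiplying $f^*$ by a small fixed constant therefore ensures Assumption 2 and makes the projection inactive. ∎

#### A.4.1 Technical Results

*Proof of Lemma A.2.* We use the standard trace, extension and interpolation properties of Sobolev spaces on smooth domains [12].

The Dirichlet problem for the coercive operator $(1-\Delta)^m$ on $G$ is uniquely solvable, and smooth boundary data give a smooth solution. For zonal $v$, let $u_v$ solve $(1-\Delta)^mu_v=0$ in $G$, with the same derivatives $\partial_\varphi^j$ as $v$ on $\partial G$ for $0\le j<m$. By uniqueness, $u_v$ is zonal. It depends linearly on these $m$ numbers. Define
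$$\Lambda(v)=\partial_\varphi^mv(\varphi_0)-\partial_\varphi^mu_v(\varphi_0).$$

The scaled one-dimensional Sobolev inequality bounds each boundary derivative of order at most $m$ by $CN_h(v)$. This proves the bound in (i). For the second assertion, take
$$v_h=\frac{(\varphi-\varphi_0)^m}{m!}\,\phi\Big(\frac{\varphi-\varphi_0}h\Big),$$
where $\phi$ is smooth, compactly supported, and equal to one near zero.

For $z\in L^2(\rho)$, the function $Az$ extends to an element of $H^{2m}$ that solves the homogeneous equation in $G$. Hence $\Lambda(Az)=0$, and $\Lambda(\mathsf Uv)=\Lambda(v)$ follows. Interpolation in (A.10) also gives
$$\|A^\lambda z\|_{H^{2m\lambda}(\Omega)}\le C\|z\|_\rho\qquad(0\le\lambda\le1).\tag{A.13}$$

Suppose next that $\Lambda(y)=0$. The traces of $y$ and $u_y$ agree through order $m$. They therefore join to a function $F\in H^\sigma$ with $\|F\|_\sigma\le C\|y\|_{H^\sigma(\Omega)}$. Since $(1-\Delta)^mF=0$ inside $G$, the product $\langle F,w\rangle_K$ depends only on $w|_\Omega$, for $w\in H^m$. Using an extension operator and Sobolev duality, we obtain
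$$|\langle F,w\rangle_K|\le C\|y\|_{H^\sigma(\Omega)}\|w\|_{H^{2m-\sigma}(\Omega)} .$$
Take $w=Az$. The reproducing property and (A.13), with $\lambda=1-\nu$, give
$$|\langle y,z\rangle_\rho|\le C\|y\|_{H^\sigma(\Omega)}\|A^\nu z\|_\rho .$$
By the Riesz representation theorem, $y=A^\nu z_0$ for some $z_0$ with $\|z_0\|_\rho\le C\|y\|_{H^\sigma(\Omega)}$.

Write $h'=h_{t'}$. The spectral theorem gives
$$\|A^\nu\mathsf U\|\le(T_{t'}-T_t)^{-\nu}\le Ch'^\sigma,\qquad\|A^{-\nu}(I-\mathsf U)\|\le T_{t'}^\nu=h'^{-\sigma}.$$
The first bound and (A.13) imply
$$N_{h'}(\mathsf Uy)\le Ch'^{1/4}\|y\|_{H^\sigma(\Omega)}\qquad\text{whenever }\Lambda(y)=0 .$$
The second bound and (A.13) imply $N_{h'}(\mathsf Uv_{h'})\le CN_{h'}(v_{h'})\le C$.

Decompose $v=\Lambda(v)v_{h'}+y$. Then $\Lambda(y)=0$ and
$$h'^{1/4}\|y\|_{H^\sigma(\Omega)}\le(h'/h_t)^{1/4}N_{h_t}(v)+C|\Lambda(v)|.$$
Adding the two contributions proves (ii). ∎

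### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Assume (i). Use the reference values of $\tau$ and $\theta$, with $\iota=0$. The limit of $\Gamma_t$ is proportional to $\gamma_0$, so Theorem 1 gives (ii) for large $\gamma_0$. Statement (iii) is a special case of (ii). Since $T_n\asymp n^{1/(2r+1)}$, statement (iii) implies (i) by Theorem 2(b) with $b=2r$. ∎

*Proof of Corollary 2.* We first show that an attainable exponent satisfies $\varrho\le\tau$. Let $Y$ be uniform on $\{-B,B\}$ and independent of $X$, so that $f^*=0$. Put $y_t=\mathbb E\|f_t\|_\rho^2$. Positive definiteness of the harmonic kernels gives
$$\iint K_L^2\,d\rho\,d\rho\ge\Big(\iint K_L\,d\rho\,d\rho\Big)^2\ge a_0^2 .$$
Before projection, the expected squared norm of the new iterate is thus at least $(1-2\kappa^2\gamma_t)y_{t-1}+B^2a_0^2\gamma_t^2$. The projection multiplies the iterate by a factor at least $Q/(Q+M\kappa\gamma_t)$. For large $t$,
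$$y_t\ge(1-C\gamma_t)y_{t-1}+c\gamma_t^2 .$$
Iterating over the last $\lfloor1/\gamma_n\rfloor$ steps gives $y_n\ge c\gamma_n$. Hence $\varrho\le\tau$.

If $\varrho>1/2$, then $T_n\le n^{1-\varrho+o(1)}$, so Theorem 2 applies with every $b\in(1,\varrho/(1-\varrho))$. In case (a), it gives $b\le(2\beta+a)/(2m+a)$, which proves the claim.

In case (b), Theorem 2(a) gives a contradiction, so $\varrho\le1/2$. Conversely, take $\tau=1/2$ and $\theta$ large. Apply (A.1) from $t=\lfloor n/2\rfloor$ with comparator $P_{L_t}f^*$, followed by the last-iterate argument in Section A.2. This attains the exponent $1/2$.

In case (c), suppose that $2s\theta>1-\tau$. Theorem 3 gives
$$\varrho\le\min\Big\{\tau,\ (1-\tau)\Big(1+\frac1{2m}\Big)\Big\}\le\frac{2m+1}{4m+1}.$$
If $r>\frac12+\frac1{4m}$ and $\varrho=\frac{2r}{2r+1}$, we must therefore have $2s\theta\le1-\tau\le\frac1{2r+1}$.

The Kolmogorov $N$-width of a ball of $H^\beta(\Omega)$ in $L^2(\Omega)$ has order $N^{-\beta/D}$. Since $f_n$ lies in a fixed space of dimension $O(n^\theta)$, this forces $\varrho\le4sr\theta$, that is, $2s\theta\ge\frac1{2r+1}$. All these inequalities are thus equalities, and $(\tau,\theta)$ is the reference pair. Theorem 1 shows that this pair attains the exponent. ∎
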